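# The On-Line Quota Traveling Salesman Problem with a Relaxed Quota

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the On-Line Quota Traveling Salesman Problem the best deterministic competitive ratio is 2. We study how far it drops when the on-line salesman must collect a quota $Q$ and his off-line opponent must collect $\alpha Q$. Let $k=\lfloor\alpha\rfloor$. The deterministic ratio remains 2 for $\alpha<2$. In general it lies between $3/2+3/(7k+3)$ and $3/2+1/(2k)$, and the lower bound holds on the line. For unit weights and $\alpha\ge2$, the ratio $3/2+1/(2k-2)+\varepsilon$ is attained in polynomial time. Randomized algorithms approach $3/2$ almost exponentially fast: in general metric spaces, against an oblivious adversary and with unrestricted running time, the optimal excess over $3/2$ lies between $2^{-k-2}$ and $2^{-\Omega(k/\log k)}$. Finally, for the original problem on the halfline with arbitrary quotas, we prove that randomization cannot improve the known ratio $3/2$.

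## 1 Introduction

Suppose that a salesman learns about his customers while he travels, and may go home once he has sold enough. Not knowing the future can double his working time. How much of this time can he recover if he settles for a fraction of the sales of a clairvoyant colleague?

With equal quotas this is the On-Line Quota Traveling Salesman Problem (OL-QTSP), introduced by Ausiello, Demange, Laura and Paschos [2] as a generalization of the on-line TSP [3]. They proved that the optimal deterministic ratio is 2, both on the line and in general metric spaces, and that it is $3/2$ on the halfline. They also gave a $3/2$-competitive algorithm, Eventually Replan, for the case in which one request fills the quota. From an off-line $r$-approximation they obtained the ratio $2r$ in polynomial time, and they asked for a good polynomial time algorithm. Yu, Liu and Bao [10] later gave optimal deterministic algorithms for variants with asymmetric distances or with no return to the origin.

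Comparison with a handicapped opponent is known as resource augmentation. In on-line routing it has been studied with faster or more numerous servers [5, 8]. Giving up part of the profit in order to meet a bound on the length is standard in off-line orienteering [4], from which we borrow the idea of cutting an optimal route into parts of equal profit. Randomized algorithms for the on-line TSP on the line appear in [7]. We know of no earlier bounds for OL-QTSP with a relaxed quota.

In Section 2 we show that halving the quota is necessary and sufficient for a deterministic algorithm to beat 2, and that the optimal deterministic ratio is $3/2+\Theta(1/\alpha)$. For unit weights the same rate is attained in polynomial time. In Section 3 we show that the optimal randomized ratio in general spaces is $3/2+2^{-\alpha^{1-o(1)}}$. The two kinds of algorithms thus have the same limit but approach it at very different speeds. In Section 4 we return to equal quotas and extend the halfline lower bound of [2] to randomized algorithms. Section 5 lists the remaining gaps.

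### 1.1 Statement of the problem

The metric space has an origin $O$, and any two of its points are joined by a shortest path. An input $\sigma$ is a finite sequence of requests, each with a release time, a position and a positive weight. Release times may coincide. A server starts from $O$ at time 0 and moves with at most unit speed. It serves a request by visiting it at or after its release time.

Fix $Q>0$ and $\alpha\ge1$, and put $k=\lfloor\alpha\rfloor$. The on-line server OL learns of each request at its release time. We denote by $Z^{OL}$ the first time at which OL is at $O$ having served weight at least $Q$. We denote by $Z^*_\alpha$ the least time in which an off-line server OPT can serve weight at least $\alpha Q$ and return.

An algorithm is *$(\rho,\alpha)$-competitive* if $Z^{OL}\le\rho Z^*_\alpha$ on every input of total weight at least $\alpha Q$. For a randomized algorithm we use $E[Z^{OL}]$, and the input does not depend on the random choices. The case $\alpha=1$ is OL-QTSP. Running time is unrestricted except in Section 2.3. We write $\log$ for the binary logarithm.

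In the lower bounds, a *lot* is a request of weight $\alpha Q/(k+1)<Q$. One lot is not enough for OL, while $k+1$ lots are enough for OPT. The same effect is obtained with unit weights by taking $Q$ to be a large integer and letting a lot consist of $Q-1$ coincident requests.

## 2 Deterministic algorithms

### 2.1 Lower bound

**Theorem 1.** *On the real line, no deterministic algorithm is $(\rho,\alpha)$-competitive with*
$$\rho<\frac32+\frac{3}{7k+3}.$$
*If $\alpha<2$, none is $(\rho,\alpha)$-competitive with $\rho<2$.*

*Proof.* If $\alpha<2$ and all requests are lots, both servers need exactly two requests. The second statement therefore follows from Theorem 1 of [2], which gives the lower bound 2 on the line for unit weights and quota 2.

For the first statement, suppose that an algorithm has ratio $\rho=3/2+\eta$ with $0<\eta<3/(7k+3)$. Note that $\rho<2$. Choose $\gamma>0$ so small that
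$$\frac12-\frac{2\eta}{3}-\frac{7(k-1)\eta}{6}-2k\gamma>\eta+\gamma. \tag{1}$$
The adversary draws OL to one side with a heavy request. It then releases lots on the other side, each just too late for OL to turn back.

Let $x(t)$ be the position of OL. Nothing is released before time $1/2$, and by symmetry we may assume $x(1/2)\ge0$. At time $1/2$ a *decoy* of weight at least $\alpha Q$ is released at $-1/2$. Whatever follows, $Z^*_\alpha\le1$, so OL must finish by time $\rho$.

For $t\ge 1/2$ put
$$a(t)=t+x(t),\qquad T(t)=\frac{1+a(t)}{\rho}-\gamma .$$
Both functions are continuous and nondecreasing, and $a(t)\ge1/2$. If OL serves the decoy at time $\tau$, then $a(\tau)=\tau-1/2$, and hence $\tau\ge1$. Therefore
$$\text{if OL uses the decoy, then } Z^{OL}\ge1+a(t)\text{ for all }t\in[1/2,1]. \tag{2}$$

We release lots $0,\dots,k-1$ at times $1/2=s_0<\dots<s_{k-1}<1$, placing lot $i$ at $y_i=T(s_i)-s_i$. We maintain two properties.

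* **(A)** $y_0>\dots>y_i\ge\frac12-\frac{2\eta}3-\frac{7i\eta}6-2(i+1)\gamma$. By (1), this gives $y_i>\eta+\gamma$.
* **(B)** From its state at time $s_i$, OL cannot finish by time $\rho$ using only lots $0,\dots,i$.

Both hold for $i=0$, because $y_0\ge 3/(2\rho)-1/2-\gamma=1/2-\eta/\rho-\gamma$ and one lot is not enough.

Assume that they hold for $i$, and follow OL on the input with no further requests. By (B) it must use the decoy. By (2), for all $t\in[1/2,1]$,
$$a(t)\le\rho-1,\qquad x(t)\le\eta,\qquad T(t)\le1-\gamma. \tag{3}$$
In particular OL serves no lot up to time 1.

Let $i<k-1$. The earliest time at which OL can be home after going from $x(t)$ to $y_i$ is
$$C(t)=2t-a(t)+2y_i .$$
By (3) and $\rho<2$ we have $C(s_i)=2T(s_i)-a(s_i)\le3-\rho<\rho$. Also $C(1)\ge3-\rho+2y_i>\rho+2\gamma$. So there is $s_{i+1}\in(s_i,1)$ with $C(s_{i+1})=\rho+\gamma$, and we release lot $i+1$ at that time.

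Writing $a=a(s_{i+1})$, we get
$$y_i-y_{i+1}=\Big(\frac{\rho+a}{2}-\frac{1+a}{\rho}\Big)+\frac{3\gamma}{2}.$$
The expression in parentheses decreases with $a$. It equals $\eta(1/2+1/\rho)\le7\eta/6$ at $a=1/2$, and it equals $\eta$ at $a=\rho-1$. This proves (A) for $i+1$. Any two of the released lots include one at a position at least $y_i$, so (B) holds as well.

Finally let $i=k-1$. The function $T(t)-t$ is positive at $s_{k-1}$ and negative at 1. At a time $t^*$ in between with $T(t^*)=t^*$, we release one more lot at $O$.

OPT can pass each $y_j$ at time $t^*-y_j\ge T(s_j)-y_j=s_j$. It can reach $y_0$ in time to do so, since $y_0\le1/2=s_0$. It thus serves $k+1$ lots, and $Z^*_\alpha\le t^*$.

If OL uses the decoy, (2) gives $Z^{OL}\ge\rho(t^*+\gamma)>\rho t^*$. Otherwise OL must still visit a point at or beyond $y_{k-1}$. Since $a(t^*)=\rho(t^*+\gamma)-1$,
$$Z^{OL}\ge2t^*-a(t^*)+2y_{k-1}>(2-\rho)t^*+1+2\eta=\rho t^*+(1+2\eta)(1-t^*)\ge\rho t^*.$$
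Both cases contradict $(\rho,\alpha)$-competitiveness. □

### 2.2 An algorithm with ratio $3/2+1/(2k)$

A *tour* is a closed walk from $O$ through requests of total weight at least $Q$. Let $\ell(t)$ be the length of a shortest tour on the requests released by time $t$, whether or not they have been served. Put $\ell(t)=\infty$ if there is none. The function $\ell$ is a nonincreasing, right-continuous step function.

**Lemma 1.** *Let $T=Z^*_\alpha$. There are times $0=s_0\le s_1\le\dots\le s_k\le T$ such that OPT serves weight at least $Q$ during each closed interval $[s_{i-1},s_i]$. Moreover,*
$$\ell(s_i)\le\min\{T,\;2s_i,\;2(T-s_{i-1})\}\qquad(1\le i\le k).$$

*Proof.* Let $s_i$ be the first time at which OPT has served weight at least $iQ$. Strictly before $s_{i-1}$ it has served at most $(i-1)Q$, which gives the first claim. The requests served in $[s_{i-1},s_i]$ are released by time $s_i$. They are covered by the whole route of OPT, by its part up to $s_i$ traversed twice, and by its part from $s_{i-1}$ onwards traversed twice. □

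The following algorithm combines the replanning rule of Eventually Replan [2] with a delay proportional to the length of the tour, as in Smartstart [1].

**Algorithm 1 (Delay and Replan (DaR))** *The algorithm has a parameter $\theta\in[1/2,1]$. A plan consists of a tour and a departure time: the server goes to $O$, waits until the departure time, and runs the tour. Until it has a plan, the server stays at $O$. At each release time $t$ with $\ell(t)<\infty$, the algorithm considers a shortest tour with departure time $\max\{\theta\ell(t),\,t+d(t)\}$, where $d(t)$ is the distance of the server from $O$. It adopts this plan if it has none, or if this plan ends earlier than the current one.*

**Lemma 2.** *Let $T\ge0$ and suppose that DaR has $Z^{OL}>(1+\theta)T$. Then every $s\le T$ with $\ell(s)\le T$ satisfies*
$$s>\theta T\qquad\text{and}\qquad 2s+\ell(s)>(1+2\theta)T .$$

*Proof.* Every adopted plan ends after $(1+\theta)T$. Its departure time is at least $\theta$ times the length of its tour, so it departs after $\theta T$. Hence $d(t)\le\max\{0,t-\theta T\}$. The plan considered at the last release time up to $s$ then shows that
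$$(1+\theta)T<Z^{OL}\le\max\{\theta T,\;2s-\theta T\}+\ell(s).$$
Since $\ell(s)\le T$, the maximum must exceed $\theta T$. Both claims follow. □

**Theorem 2.** *With $\theta=\frac12+\frac1{2k}$, DaR is $\left(\frac32+\frac1{2k},\alpha\right)$-competitive in general metric spaces.*

*Proof.* Suppose that $Z^{OL}>(1+\theta)T$ for $T=Z^*_\alpha$. Lemmas 1 and 2 give $s_1>\theta T$, and $s_i-s_{i-1}>(\theta-1/2)T$ for $i\ge2$. Hence $s_k>\theta T+(k-1)T/(2k)=T$, a contradiction. □

### 2.3 Polynomial time

We use the following result of Chaudhuri, Godfrey, Rao and Talwar [6] (see also [4]). For every fixed $\varepsilon>0$, given a finite metric, two points $s,t$ and an integer $j$, one can find in polynomial time a tree on at least $j$ points, including $s$ and $t$, whose cost is at most $1+\varepsilon$ times the length of a shortest $s$–$t$ path through $j$ points.

**Theorem 3.** *For unit weights, $\alpha\ge2$ and every fixed $\varepsilon>0$, there is a deterministic polynomial time algorithm that is $\left(\frac32+\frac1{2k-2}+\varepsilon,\alpha\right)$-competitive in general metric spaces.*

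*Proof.* At each release time we apply the cited result with one endpoint at $O$, trying every released request as the other. We double the cheapest tree that spans $O$ and $Q$ requests. The resulting tour is at most $2(1+\varepsilon)$ times as long as any path from $O$ through $Q$ released requests.

Run DaR with these tours and $\theta=\frac12+\frac1{2k-2}$. Let $\hat\ell(s)$ be the length of the last tour computed up to time $s$. Lemma 2 holds for $\hat\ell$, because its proof does not use the optimality of the tours.

Put $T'=(1+\varepsilon)Z^*_\alpha$ and $s_i'=(1+\varepsilon)s_i$. The two partial routes in the proof of Lemma 1 are paths with an end at $O$, so
$$\hat\ell(s_i')\le2\min\{s_i',\,T'-s_{i-1}'\}.$$
Suppose that $Z^{OL}>(1+\theta)T'$. If $s_1'\le T'/2$, then $\hat\ell(s_1')\le T'$ and $s_1'\le\theta T'$, contrary to Lemma 2. So $s_1'>T'/2$.

For $i\ge2$ it follows that $\hat\ell(s_i')\le T'$, and Lemma 2 gives $s_i'-s_{i-1}'>T'/(2k-2)$. Thus $s_k'>T'$, a contradiction. The ratio is therefore at most $(1+\theta)(1+\varepsilon)$, and it remains to rescale $\varepsilon$. □

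## 3 Randomized algorithms

### 3.1 Lower bound

**Theorem 4.** *On the star formed by countably many halflines joined at $O$, no randomized algorithm is $(\rho,\alpha)$-competitive with $\rho<3/2+2^{-k-2}$.*

*Proof.* By Yao's principle [9], it suffices to consider a deterministic algorithm on a random input. Put $\eta=2^{-k-2}$ and $s_i=1/2+(2^i-1)\eta$ for $0\le i\le k$.

Fix an integer $m$ and a set $S_0$ of $m^k$ rays. For $i\ge1$, let $S_i$ be a uniformly random subset of $S_{i-1}$ of size $m^{k-i}$. At time $s_i$, a lot of *level* $i$ is released at distance $1-s_i$ on each ray of $S_i$. Going out to distance $1/2$ on the ray of $S_k$ and back gives $Z^*_\alpha\le1$.

The position of OL at time $s_j$ depends only on $S_0,\dots,S_{j-1}$. Hence, with probability at least $1-k/m$, for every $j\ge1$ the server at time $s_j$ is at $O$ or on a ray outside $S_j$. Assume that this happens. Note that a server that has served a lot cannot be back at $O$ before time 1.

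If OL serves lots on two different rays, then $Z^{OL}\ge1+2(1-s_k)=3/2+2\eta$. Otherwise it serves lots of levels $i<j$ on one ray, which belongs to $S_j$. At time $s_j<1$ it is not inside that ray, so it has served nothing there yet. Therefore
$$Z^{OL}\ge s_j+2(1-s_{j-1})=3/2+\eta .$$
We obtain $E[Z^{OL}]\ge(1-k/m)(3/2+\eta)$, and $m$ is arbitrary. □

### 3.2 An algorithm with ratio $3/2+2^{-\Omega(k/\log k)}$

In Theorem 1 the server cannot turn back, because the sequence of lots may stop at any moment. A randomized server can turn back with a tiny probability. If the sequence continues, its expected saving pays for turning back with a larger probability, and so on. We make these savings grow at a compound rate.

**Theorem 5.** *Let $N\ge4$ be an integer with $k\ge1000N\log N$. In general metric spaces there is a randomized $(3/2+2^{2-N},\alpha)$-competitive algorithm. In particular, the ratio $3/2+2^{-\Omega(k/\log k)}$ is attainable as $k\to\infty$.*

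The server waits at $O$ until the first time $t$ with $\ell(t)\le2t$. If this time is 0, it has finished. Otherwise we take this time as the unit, and use the clock $u=t-1$. For $0\le u\le1$ define
$$f(u)=1+2u+\ell(1+u),\qquad m(u)=\min_{0\le v\le u}f(v),\qquad\pi(u)=f(u)-m(u).$$
A server at distance $u$ from $O$ that turns back at clock time $u$ can finish at time $f(u)$. We regard $\pi(u)$ as the price of turning back. Both $f$ and $\pi$ are right-continuous, and increase with slope 2 apart from finitely many downward jumps. Also $m(1)\le f(0)\le3$.

**Algorithm 2 (Retreat and Reinvest (RaR))**

1. *Draw $h$ uniformly from the powers of two in $[4,N]$ and, independently, $U$ uniformly from $(0,1]$. Put $J=\lceil N/h\rceil$. The **epochs** are the intervals $[b,2^hb)$ with $b=2^{-Jh},\dots,2^{-2h},2^{-h}$. In such an epoch, call $u$ **cheap** if $\pi(u)<b/2$, and put*
$$q(u)=\min\{\pi(u),b/2\}+2^{-4h}b .$$

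2. *Each epoch has a **stake** $c$, equal to $2^{-N}$ in the first one. It also has a nondecreasing step function $n$, with $n(b)=\min\{1,c/b\}$. When $q$ jumps from $q^-$ down to $q^+$ in the interior of the epoch, $n$ changes from $n^-$ to*
$$n^+=\min\{1,\;n^-(q^-/q^+)^{1/8}\}.$$
*The **gain** of the epoch is $G=\sum n^-(q^--q^+)$, summed over these jumps. The next stake is $c'=c/2+G/32$.*

3. *The server **joins** an epoch at its first time with $n(u)\ge U$, if there is one. From then to the end of the epoch it **retreats** at all cheap times: it moves towards $O$ at full speed, and stays there if it arrives.*

4. *When not retreating, the server follows a plan of the form "go to $O$ and at once run a tour". It takes a new plan, with a currently shortest tour, at $u=0$ and whenever a retreat ends. It also does so at any release outside a retreat at which the new plan ends earlier than the current one.*

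Given $h$, the stakes and the gains depend only on the input. Let $G_h$ be the sum of the gains of all epochs, and put $\delta=2^{1-N}$. Since $x^{1/8}\le1+(x-1)/8$, every jump satisfies
$$(n^+-n^-)\,q^+\le n^-(q^--q^+)/8. \tag{4}$$

**Lemma 3.** *For every input and every $h$, we have $E[Z^{OL}\mid h]\le m(1)+\delta-G_h/16$.*

*Proof.* Let $R$ be the set of retreat times prescribed by step 3. It is a finite union of half-open intervals. Let $e=\sup R$, with $e=0$ if $R$ is empty.

Define $z$ by $z(0)=0$, with slope 1 outside $R$. Inside $R$ its slope is $-1$ while $z>0$, and 0 otherwise. The server is always within distance $z(u)$ of $O$. The function $A(u)=u-z(u)$ has slopes $0$, $2$ and $1$ in these three cases.

A plan taken at $u$ ends by time $f(u)-A(u)$. Use this with $u=e$ if $m(1)=m(e)$, and otherwise with the later jump at which $f$ attains $m(1)$. In both cases
$$Z^{OL}\le m(1)-P,\qquad\text{where } P=A(e)-\pi(e). \tag{5}$$

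Consider an epoch that the server joins at $\tau$. Let $S$ be the time it spends retreating in this epoch, let $D$ be the total size of the jumps of $q$ in the epoch after $\tau$, and let $\bar q$ be the left limit of $q$ at the end of the epoch. Then $\bar q=q(\tau)+2S-D$. Give the epoch the *credit* $D/4-q(\tau)$, and give credit 0 to epochs that are not joined. The credit of a joined epoch is at most
$$\min\{S/2,\;2S-\bar q\}. \tag{6}$$

We claim that $P$ is at least the sum of the credits. If $R$ is empty, then $P=0$ and this follows from (6). Otherwise consider the last epoch $[b,2^hb)$ with $S>0$, and let $S'$ be the retreat time in all earlier epochs. Later epochs have no positive credit.

The times just before $e$ are cheap, so $\pi(e)\le\pi(e^-)\le b/2$. We also have $\pi(e)\le\bar q$. Indeed, either $e$ is the end of the epoch and $\bar q\ge\pi(e^-)$, or the remaining times of the epoch are not cheap and $\bar q\ge b/2$. There are now two cases.

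* If $z>0$ throughout $(\tau,e)$, then $A(e)\ge S'+2S$, and so $P\ge S'+2S-\bar q$.
* If $z(u)=0$ for some $u\in(\tau,e)$, then $A(e)\ge u\ge b\ge2\pi(e)$, and so $P\ge A(e)/2\ge(S'+S)/2$.

In both cases (6) proves the claim.

The server has joined an epoch by time $u$ with probability $n(u)$. Using $q\le b$ and (4), the expected credit of the epoch is
$$G/4-n(b)q(b)-\sum(n^+-n^-)q^+\;\ge\;G/8-c .$$
By the recurrence for the stakes, their sum is at most $\delta+G_h/16$. Hence $E[P\mid h]\ge G_h/16-\delta$, and (5) gives the lemma. □

Let $T=Z^*_\alpha$, and take $s_1,\dots,s_k$ from Lemma 1. Since $\ell(s_1)\le2s_1$, we have $1\le s_1\le T$. Put $\Delta=m(1)-3T/2$, so that $\Delta\le3/2$.

**Lemma 4.** *If $\Delta>\delta$, then $G_h\ge16N\Delta$ for some value of $h$.*

*Proof.* Since $m(1)\le3$, we have $T<2$. Put $u_i=s_i-1\in[0,1)$, and $g_i=u_i-u_{i-1}$ for $2\le i\le k$. For such $i$ and $u_i\le u\le1$, Lemma 1 gives $f(u)\le2T-1+2(u-u_{i-1})$. As $2T-1\le3T/2$, it follows that
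$$0\le\pi(u)\le2(u-u_{i-1})-\Delta . \tag{7}$$
In particular $u_i\ge g_i\ge\Delta/2>2^{-N}$.

*Choice of $h$.* If $i\ge3$ and $u_i/g_i<2^8$, then $\ln(u_i/u_{i-1})>1/256$. Since $u_k/u_2<2^N$, at most $1+256N\ln2\le200N$ indices have $u_i/g_i<2^8$. Each remaining index $i\ge2$ satisfies
$$2^{2h}\le u_i/g_i<2^{4h}$$
for one of the at most $\log N$ values of $h$. Some value is therefore shared by at least $500N$ indices. Fix this $h$, and call these indices *marked*. For each of them $u_i$ lies in an epoch $[b,2^hb)$, and
$$2^{-4h}b<g_i<2^{-h}b\le b/16 . \tag{8}$$
Call a marked index *saturated* if $n(u_i)=1$.

*Case 1: at least $100N$ marked indices are saturated.* Let $i<j$ be consecutive marked indices of one epoch, with $i$ saturated. We show that the jumps of $q$ in $(u_i,u_j]$ have total size at least $\Delta$.

If all of $[u_i,u_j]$ is cheap, their total size is $2(u_j-u_i)+\pi(u_i)-\pi(u_j)$. This is at least $\Delta$ by (7), since $u_j-u_i\ge g_j$. Otherwise (7) and (8) show that it is at least $b/2-2g_j\ge2g_j\ge\Delta$.

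Thus every saturated index, except the last one of each epoch, contributes $\Delta$ to the gain. Hence $G_h\ge(100N-J)\Delta\ge16N\Delta$.

*Case 2: at least $400N$ marked indices are not saturated.* We show that an epoch containing $M$ of them has
$$c'\ge c\cdot2^{M/16-6h}. \tag{9}$$
This is clear for $M=0$. Let $M\ge1$. Since $n$ is nondecreasing, the unsaturated indices are the first $M$ marked indices of the epoch.

Let $i<j$ be two consecutive ones. By (7) and (8), the interval $[u_i,u_i+g_j]\subseteq[u_i,u_j]$ is cheap. On it $q$ has slope 2 between jumps, and $q(u)\le3g_i+2(u-u_i)$. So the continuous increase of $\log q$ on this interval is at least
$$\log\Big(1+\frac{2g_j}{3g_i}\Big)\ge\frac12+\frac12\log\frac{g_j}{g_i},$$
where we used $1+x\ge2\sqrt x$.

Sum over the $M-1$ pairs. By (8), the continuous increase of $\log q$ between the first and the last unsaturated index is at least $(M-1)/2-3h/2$. Since $q$ stays in $[2^{-4h}b,\,b]$, the downward jumps of $\log q$ in that period total at least $M/2-6h$.

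The function $n$ has not reached 1 by the end of the period. It has therefore grown from $c/b$ to at least $\Gamma c/b$, where $\Gamma=2^{M/16-h}$. By (4) we get $G\ge8\cdot2^{-4h}c\,(\Gamma-1)$. Hence $c'=c/2+G/32\ge2^{-4h-2}\,\Gamma c$, which implies (9).

Now multiply (9) over all epochs, and use $Jh\le2N$. The stake computed after the last epoch is at least $2^{-N+25N-12N}=2^{12N}$. It is also at most $2^{-N}+G_h/32$. So $G_h\ge24N\ge16N\Delta$. □

*Proof of Theorem 5.* If $\Delta\le\delta$, Lemma 3 gives $E[Z^{OL}]\le3T/2+2\delta$. If $\Delta>\delta$, the value of $h$ in Lemma 4 is drawn with probability at least $1/N$. Gains are nonnegative, so Lemma 3 gives $E[Z^{OL}]\le m(1)+\delta-\Delta=3T/2+\delta$. Since $T\ge1$, the ratio is at most $3/2+2\delta$. □

## 4 OL-QTSP on the halfline

We now take $\alpha=1$. The deterministic algorithm SlowWalk of [2] moves out at half speed and is $3/2$-competitive on the halfline. We show that no random choice of speeds and turning points does better.

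**Theorem 6.** *For OL-QTSP on the halfline with unit weights and integer quota $Q\ge2$, every randomized algorithm has competitive ratio at least $\frac32\left(1-\frac1Q\right)$. Hence the optimal randomized ratio over all quotas is exactly $3/2$.*

*Proof.* We again fix a deterministic algorithm and use a random input. At time 0 one request is released at each of the points $1,\dots,Q-1$. A time $t$ is drawn uniformly from $(0,2Q-2)$. With $j=\lceil t/2\rceil$, a further $Q-j$ requests are released at $O$ at time $t$. OPT goes to $j$ and returns, so $E[Z_1^*]\le E[2j]=Q$.

OL cannot finish before time $t$, and it must visit $j$. Up to time $t$ it follows a trajectory $x(\cdot)$ that does not depend on the draw. Put
$$r(t)=\max_{s\le t}x(s),\qquad z(t)=\max\{0,\,r(t)-t/2\},\qquad v(t)=r(t)-x(t),$$
and let $\Psi=z^2+2zv$. The function $\Psi$ is nonnegative and Lipschitz on $[0,2Q-2]$, and $\Psi(0)=0$. We claim that, for almost every $t$,
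$$Z^{OL}\ge3t/2+\Psi'(t). \tag{10}$$
We may assume that $z$ and $v$ are differentiable at $t$ and that $j>t/2$.

If $z(t)=0$, then $\Psi$ has a minimum at $t$, so $\Psi'(t)=0$. The server has not yet reached $j$, and $x(t)\le t/2$. Hence $Z^{OL}\ge t+2j-x(t)\ge3t/2$.

If $z(t)>0$, we use $Z^{OL}\ge t+x(t)=3t/2+z-v$. When $v(t)>0$, the function $r$ is locally constant, so $z'=-1/2$ and $\Psi'=-z-v+2zv'\le z-v$. When $v(t)=0$, we have $v'=0$ and $z'\le1/2$, so $\Psi'=2zz'\le z$. This proves (10).

The integral of $\Psi'$ is nonnegative. Therefore $E[Z^{OL}]\ge\frac32E[t]=\frac32(Q-1)$, which gives the lower bound. SlowWalk gives the matching upper bound. □

## 5 Conclusions

A relaxed quota lowers the competitive ratio of OL-QTSP in general metric spaces from 2 towards $3/2$, and no finite relaxation reaches $3/2$, even with randomization. To come within $\varepsilon$ of this limit, a deterministic salesman needs $\alpha=\Theta(1/\varepsilon)$. A randomized one needs $\alpha=\Omega(\log(1/\varepsilon))$, and $\alpha=O(\log(1/\varepsilon)\log\log(1/\varepsilon))$ is enough for him.

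Two gaps remain in these estimates. The deterministic bounds on the excess over $3/2$ differ asymptotically by a factor $7/6$, and the randomized bounds differ by a logarithmic factor in the exponent. Moreover, Theorem 3 requires $\alpha\ge2$, so it does not answer the question of [2] about polynomial time algorithms for equal quotas.

## References

1. N. Ascheuer, S.O. Krumke, and J. Rambau. Online dial-a-ride problems: Minimizing the completion time. In *Proceedings of STACS 2000*, volume 1770 of *LNCS*, pages 639–650, 2000.
2. G. Ausiello, M. Demange, L. Laura, and V. Paschos. Algorithms for the on-line quota traveling salesman problem. *Information Processing Letters*, 92:89–94, 2004.
3. G. Ausiello, E. Feuerstein, S. Leonardi, L. Stougie, and M. Talamo. Algorithms for the on-line travelling salesman. *Algorithmica*, 29:560–581, 2001.
4. A. Blum, S. Chawla, D.R. Karger, T. Lane, A. Meyerson, and M. Minkoff. Approximation algorithms for orienteering and discounted-reward TSP. *SIAM Journal on Computing*, 37:653–670, 2007.
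5. V. Bonifaci and L. Stougie. Online $k$-server routing problems. *Theory of Computing Systems*, 45:470–485, 2009.
6. K. Chaudhuri, B. Godfrey, S. Rao, and K. Talwar. Paths, trees, and minimum latency tours. In *Proceedings of FOCS 2003*, pages 36–45, 2003.
7. P.-C. Chen, E.D. Demaine, C.-S. Liao, and H.-T. Wei. Waiting is not easy but worth it: the online TSP on the line revisited. arXiv:1907.00317, 2019.
8. P. Jaillet and M.R. Wagner. Generalized online routing: New competitive ratios, resource augmentation, and asymptotic analyses. *Operations Research*, 56:745–757, 2008.
9. A.C. Yao. Probabilistic computations: Toward a unified measure of complexity. In *Proceedings of FOCS 1977*, pages 222–227, 1977.
10. W. Yu, Z. Liu, and X. Bao. Optimal deterministic algorithms for some variants of online quota traveling salesman problem. *European Journal of Operational Research*, 238:735–740, 2014.
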